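\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Why Sparse MIMO Channels Take\\ So Long to Estimate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
An analog MIMO link learns its channel by testing transmit beams against receive beams, one pair at a time.
Shabara, Koksal and Ekici gave an asymptotic lower bound on how many such tests the restricted isometry property requires.
Their proof relies on a compressed sensing converse, which in turn needs an exponentially large packing of sparse vectors.
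We give a short, self-contained proof that looks only at the columns of the measurement matrices.
A trace inequality shows that few columns can lean toward any one direction, and averaging over directions yields the bound.
The argument covers every isometry constant in $(0,1)$ and gives an explicit inequality for arrays of finite size.
\end{abstract}

\section{Introduction}

Large antenna arrays make up for the path loss of millimeter-wave links, but the channel must be measured before the arrays can be steered.
When there are only a few propagation paths, \textbf{Compressed Sensing} (CS) shortens this training phase.
The saving is limited by the fact that each measurement pairs one transmit beam with one receive beam.

Shabara, Koksal and Ekici \cite{ske} quantified this limit.
For $k$ paths, $n_t$ antennas at the transmitter (TX) and $n_r$ at the receiver (RX), they showed that the Restricted Isometry Property (RIP) requires
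$\Omega\left(k^2\log\left(\frac{n_t}{k}\right)\log\left(\frac{n_r}{k}\right)\right)$ measurements.
Their proof passes the RIP from a Kronecker product to its two factors, extending \cite{jokar}.
It then quotes the $\Omega\left(k\log\frac nk\right)$ bound on the number of rows of an RIP matrix with $n$ columns \cite[Theorem 3.5]{davenport}.

Most of the difficulty lies in the quoted bound.
Its usual proof builds an exponentially large, well-separated family of sparse vectors by a greedy counting argument, and then compares the volumes of balls around their images (see \cite{davenport}, or \cite{lu} for a recent account).
The routes through Gelfand widths \cite{fpru}, recovery lower bounds \cite{doba} and Gaussian widths \cite{iwen} also need an estimate of how large the set of sparse vectors is.
A more direct argument appears in \cite{li}, but it concerns random matrices.

In this paper, we prove the theorem of \cite{ske} from the definition of the RIP, with no family of sparse vectors and no binomial estimates.
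We place a spherical cap around each \textit{column}.
The caps may overlap, but the RIP forbids $k+1$ of them from sharing a point, so their probabilities sum to at most $k$.
Taking a logarithm of this inequality gives the row bound.

The closest earlier argument we know is that of Sarvotham and Baraniuk \cite{sarvotham}.
They use disjoint caps around the columns of a real matrix to bound the RIP of order two, and leave such bounds for higher orders open.
Nelson and Nguyen \cite{nelson} bound the column sparsity of RIP matrices by finding, through averaging, many columns with a common pattern.
Averaging over caps with bounded overlap is classical in multiple packing \cite{blachman}, and the same device underlies the Elias--Bassalygo bound for codes.
The probability of a complex cap is well known in limited-feedback beamforming \cite{mukkavilli,love}, and we rederive it in one line.
Our contribution is the trace estimate that bounds the overlap, and the observation that this suffices for the whole theorem.

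\textit{Notations:} Vectors and matrices are in bold.
The superscripts $\ast$, $T$ and $H$ stand for conjugate, transpose and conjugate transpose.
We write $\norm{\bs x}$ for the Euclidean norm, $\norm{\bs X}_F$ for the Frobenius norm, $\vect$ for column stacking and $\otimes$ for the Kronecker product.
A vector is $s$-sparse if at most $s$ of its entries are nonzero.
Logarithms are natural.
Constants in $\Omega(\cdot)$ and $O(\cdot)$ may depend on the RIP constant $\delta$ only.

\section{System Model}

We use the model of \cite{ske}.
The channel matrix is
\begin{equation}
\bs Q=\bs U_r\bs Q^a\bs U_t^H\in\mathbb C^{n_r\times n_t},
\end{equation}
where $\bs U_t$ and $\bs U_r$ are unitary Fourier matrices and the \textit{angular channel} $\bs Q^a$ has at most $k$ nonzero entries.
Throughout, $n_t,n_r\ge k\ge1$.
The stronger condition $n_t,n_r\ge k^{1+\epsilon}$ of \cite{ske} will not be needed.

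The TX has $m_t$ precoders, which form the columns of $\bs F\in\mathbb C^{n_t\times m_t}$.
The RX has $m_r$ combiners, which form the columns of $\bs W\in\mathbb C^{n_r\times m_r}$.
Testing every pair takes $m=m_tm_r$ measurements and returns
\begin{equation}\label{eq:meas}
\bs Y=\bs W^H\bs Q\bs F+\bs N,
\end{equation}
where $\bs N$ is noise.

\section{Problem Formulation}

We recall the one CS notion that we need, and then identify the matrix to which it is applied.

\subsection{Compressed Sensing Background}

\begin{definition}
A matrix $\bs A\in\mathbb C^{d\times n}$ has the RIP of order $s$ with constant $\delta\in(0,1)$ if every $s$-sparse $\bs x\in\mathbb C^n$ obeys
\begin{equation}\label{eq:rip}
(1-\delta)\norm{\bs x}^2\le\norm{\bs A\bs x}^2\le(1+\delta)\norm{\bs x}^2 .
\end{equation}
\end{definition}

Thus, if $\bs B$ consists of $s$ columns of $\bs A$, all eigenvalues of $\bs B^H\bs B$ lie in $[1-\delta,1+\delta]$.
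The ratio of any two of them is at most
\begin{equation}
\kappa\triangleq\frac{1+\delta}{1-\delta}.
\end{equation}

\subsection{The Problem}

Stacking the columns of Eq.~(\ref{eq:meas}) gives
$\vect(\bs Y)=\bs G_v\vect(\bs Q^a)+\vect(\bs N)$, with the sensing matrix
\begin{equation}\label{eq:G}
\bs G_v=\bs M_t\otimes\bs M_r .
\end{equation}
Here $\bs M_t\triangleq(\bs F^H\bs U_t)^{\ast}$ is $m_t\times n_t$ and $\bs M_r\triangleq\bs W^H\bs U_r$ is $m_r\times n_r$.
Two angular channels differ in at most $2k$ entries, so the RIP of order $2k$ keeps their measurements apart.
We ask how small $m$ can be when $\bs G_v$ has this property.

\section{Lower Measurement Bound}

\subsection{Main Results: A Bound from Overlapping Caps}

We first bound the number of rows of a single matrix, and then apply the result at each end of the link.

\begin{lemma}[Rows of an RIP Matrix]\label{lem:rows}
If $\bs A\in\mathbb C^{d\times n}$ has the RIP of order $k+1$ with constant $\delta\in(0,1)$, then
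\begin{equation}\label{eq:rows}
d\ge1+\frac{k}{\kappa}\log\left(\frac nk\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau=\kappa/(\kappa+k)$.
The \textit{cap} of a column $\bs a$ of $\bs A$ is the set of unit vectors $\bs u\in\mathbb C^d$ with
$|\bs a^H\bs u|^2>\tau\norm{\bs a}^2$.
By Eq.~(\ref{eq:rip}), no column is zero.

\textit{No point lies in $k+1$ caps.}
Suppose that $\bs u$ lies in the caps of $k+1$ columns, which form the submatrix $\bs B=(\bs a_0\ \cdots\ \bs a_k)$.
Let $\lambda$ be the largest eigenvalue of $\bs B^H\bs B$, and hence of $\bs B\bs B^H$.
The other $k$ eigenvalues of $\bs B^H\bs B$ are at least $\lambda/\kappa$.
Summing the $k+1$ cap inequalities gives the contradiction
\begin{equation}\label{eq:trace}
\lambda\ge\norm{\bs B^H\bs u}^2>\tau\tr(\bs B^H\bs B)\ge\tau\Big(\lambda+\frac{k\lambda}{\kappa}\Big)=\lambda .
\end{equation}

\textit{Average over $\bs u$.}
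Take $\bs u=\bs g/\norm{\bs g}$ with $\bs g\sim\mathcal{CN}(\bs 0,\bs I_d)$.
By unitary invariance, each cap has probability $p=\Pr(|g_1|^2>\tau\norm{\bs g}^2)$.
The $|g_j|^2$ are independent exponential variables of mean one.
Conditioning on $S=\sum_{j=2}^d|g_j|^2$ (zero if $d=1$) gives
\begin{equation}\label{eq:cap}
p=\Pr\Big(|g_1|^2>\frac{\kappa S}{k}\Big)=\mathbb E\,e^{-\kappa S/k}=\Big(1+\frac\kappa k\Big)^{1-d}.
\end{equation}
The expected number of caps that contain $\bs u$ is $np$, so $np\le k$.
Hence $n/k\le(1+\kappa/k)^{d-1}\le e^{(d-1)\kappa/k}$, which is Eq.~(\ref{eq:rows}).
\end{proof}

The main theorem of \cite{ske} (Theorem 5 there) now follows in an explicit form.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\delta\in(0,1)$ and $n_t,n_r\ge k\ge1$.
Whenever the matrix $\bs G_v$ of Eq.~(\ref{eq:G}) has the RIP of order $2k$ with constant $\delta$,
\begin{equation}\label{eq:main}
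\boxed{\,m\ge\left(\frac{1-\delta}{1+\delta}\right)^{2}k^2\log\left(\frac{n_t}{k}\right)\log\left(\frac{n_r}{k}\right).}
\end{equation}
In particular, $m=\Omega\left(k^2\log\left(\frac{n_t}{k}\right)\log\left(\frac{n_r}{k}\right)\right)$ for each fixed $\delta$.
\end{theorem}

\begin{proof}
Let $\bs e_1$ denote a first standard basis vector.
If $\bs x\in\mathbb C^{n_t}$ is $2k$-sparse, then $\bs x\otimes\bs e_1$ is $2k$-sparse with the same norm, and
\begin{equation*}
\norm{\bs G_v(\bs x\otimes\bs e_1)}=\norm{\bs M_r\bs e_1}\norm{\bs M_t\bs x}.
\end{equation*}
So the $m_t\times n_t$ matrix $\norm{\bs M_r\bs e_1}\bs M_t$ has the RIP of order $2k\ge k+1$ with constant $\delta$.
The vectors $\bs e_1\otimes\bs x$ show the same for $\norm{\bs M_t\bs e_1}\bs M_r$.
Lemma~\ref{lem:rows} gives
\begin{equation*}
m_t\ge\frac k\kappa\log\left(\frac{n_t}{k}\right),\qquad
m_r\ge\frac k\kappa\log\left(\frac{n_r}{k}\right).
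\end{equation*}
Both right-hand sides are nonnegative, and multiplying the two inequalities gives Eq.~(\ref{eq:main}).
\end{proof}

\begin{remark}
The proof uses only the RIP of order $k+1$.
The test vectors $\bs e_1\otimes\bs x$ are those of \cite[Appendix A]{ske}.
Absorbing the column norm into the other factor makes it unnecessary to compare optimal RIP constants.
\end{remark}

\subsection{Tightness of the Measurement Bound}

The lower bound is now fully proved.
For context, we recall why its order cannot be improved.
In \cite{ske}, BCH codes give a matching number of measurements, with an RIP constant that may vary with the dimensions.
For a prescribed $\delta$, known results \cite{duarte,vershynin} give the following statement, which we derive in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
Let $\delta\in(0,1)$ and $n_t,n_r\ge2k$.
There are $\bs F$ and $\bs W$ for which $\bs G_v$ has the RIP of order $2k$ with constant $\delta$, and
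$m=O\left(k^2\log\left(\frac{n_t}{k}\right)\log\left(\frac{n_r}{k}\right)\right)$.
\end{lemma}

\begin{remark}
As in \cite{ske}, tightness refers to $k$, $n_t$ and $n_r$.
We do not claim the best dependence on $\delta$.
The proof in \cite{ske} ends with the constant $\left(0.18/\log(1+\sqrt\kappa)\right)^2$ for large arrays.
Our constant $\kappa^{-2}$ is larger when $\delta$ is small and smaller when $\delta$ is close to $1$.
\end{remark}

\section{Conclusion}

We gave a self-contained proof that the RIP forces
$\Omega\left(k^2\log\left(\frac{n_t}{k}\right)\log\left(\frac{n_r}{k}\right)\right)$
measurements of a sparse MIMO channel when all precoder--combiner pairs are tested.
Its only computations are the trace inequality (\ref{eq:trace}) and the cap probability (\ref{eq:cap}).
They also explain the form of the bound at each end of the link.
Caps with a threshold of about $\kappa/k$ produce the factor $k$, and fitting $n$ of them with overlap at most $k$ produces the factor $\log\frac nk$.

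\appendices

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

\begin{proof}
We use the following consequence of \cite[Theorem 5.65]{vershynin}.
There is an absolute constant $C$ such that, if $1\le s\le n$, $\eta\in(0,1)$ and $d\ge C\eta^{-2}s\log(en/s)$, then some real $d\times n$ matrix satisfies Eq.~(\ref{eq:rip}) with constant $\eta$ for all real $s$-sparse vectors.
Separating real and imaginary parts extends this to complex vectors.

Choose $\bs M_t$ and $\bs M_r$ in this way, with $s=2k$ and $\eta=\delta/3$.
Since $n_i\ge2k$, we can take $m_i=O\left(k\log\frac{n_i}{k}\right)$ for $i\in\{t,r\}$.
These matrices arise from $\bs F=\bs U_t\bs M_t^T$ and $\bs W=\bs U_r\bs M_r^H$.

It remains to verify the product bound of \cite{duarte}.
Let $\bs X\in\mathbb C^{n_r\times n_t}$ have at most $2k$ nonzero entries.
The columns of $\bs X$ are $2k$-sparse.
So are the rows of $\bs M_r\bs X$, which has at most $2k$ nonzero columns.
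Apply the RIP of $\bs M_r$ to the former and that of $\bs M_t$ to the latter.
Then $\norm{\bs G_v\vect(\bs X)}^2=\norm{\bs M_r\bs X\bs M_t^T}_F^2$ lies between $(1-\eta)^2\norm{\bs X}_F^2$ and $(1+\eta)^2\norm{\bs X}_F^2$.
Finally, $(1-\eta)^2\ge1-\delta$ and $(1+\eta)^2\le1+\delta$.
\end{proof}

\end{document}
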